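\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Root clusters, affine perimeter and the threshold in the quantitative Gauss--Lucas theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A(c)$ be the supremum of the ratio between the areas of the convex hulls of the roots of $p^{(k)}$ and of $p$, over polynomials of degree $n$ and orders $k\ge cn$. Ravichandran's quantitative Gauss--Lucas theorem covers $c\ge\frac12$ and leaves the range $[\frac13,\frac12]$ open. We show that $A(c)<1$ exactly when $c>\frac13$, and that $1-A(c)\sim\frac92(c-\frac13)^2$ as $c\downarrow\frac13$. For roots in a fixed convex $r$-gon the threshold is $\frac1r$, and we again find the sharp asymptotic constant. For roots in any fixed convex body of affine perimeter $\Omega$, the least area left uncovered by the hull of the roots of $p^{(k)}$ is $(\Omega^3/12+o(1))(k+1)^2/n^2$ as $n/(k+1)\to\infty$. In each case a lower bound for all polynomials is matched by explicit examples.
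\end{abstract}

\section{Introduction}
The Gauss--Lucas theorem says that differentiation cannot enlarge the convex hull of the roots of a polynomial. Write $\sigma(p)$ for the multiset of roots of $p$, $\K(p)$ for its convex hull and $|\cdot|$ for area. Combining the barrier method of Batson, Spielman and Srivastava \cite{BSS} with a majorization theorem of Pereira \cite{Per} and Malamud \cite{Mal}, Ravichandran \cite{Rav} gave the following quantitative form.

\begin{theorem}[Ravichandran]\label{rav}
If $p$ has degree $n$ and $c\ge\frac12$, then $|\K(p^{(\lceil cn\rceil)})|\le4c(1-c)\,|\K(p)|$.
\end{theorem}

He observed that $(z^3-1)^m$ rules out such a result below $c=\frac13$, and raised the question of what happens between $\frac13$ and $\frac12$. For $0<c<1$, put
\[
A(c)=\sup\Big\{\frac{|\K(p^{(k)})|}{|\K(p)|}\ :\ |\K(p)|>0,\quad c\deg p\le k<\deg p\Big\}.
\]
Our first theorem shows how far down the shrinking extends, and how much of it survives at the threshold.

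\begin{theorem}\label{main}
We have $A(c)=1$ for $c\le\frac13$ and $A(c)<1$ for $c>\frac13$. Moreover,
\[
\lim_{c\downarrow1/3}\ \frac{1-A(c)}{(c-\frac13)^2}=\frac92 .
\]
\end{theorem}

Since $A$ is nonincreasing, it follows that $A(c)\le1-\gamma(c-\frac13)^2$ on all of $(\frac13,1)$ for an absolute constant $\gamma>0$, and that the exponent $2$ cannot be lowered.

The obstruction at $\frac13$ comes from triangles. If the roots are confined to some other fixed shape, area is lost sooner. For a convex body $K\subset\mathbb C$ and $0\le k<n$, let
\[
\Delta_K(n,k)=\min\big\{|K\setminus\K(p^{(k)})| : \deg p=n,\ \sigma(p)\subset K\big\},
\qquad \Delta_K(c)=\inf_{cn\le k<n}\Delta_K(n,k).
\]
For a convex polygon $P$ with vertices $v_1,\dots,v_r$ in counterclockwise order, $r\ge3$, define
\[
s_j=\sum_{i\ne j}\frac1{v_j-v_i},\qquad
\beta_j=\frac{\Im\big(s_j(v_{j+1}-v_{j-1})\big)}{8|s_j|^2},\qquad
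\beta(P)=\Big(\sum_j\frac1{\beta_j}\Big)^{-1}.
\]
We will see that $s_j\neq0$ and $\beta_j>0$.

\begin{theorem}\label{poly}
For a convex $r$-gon $P$, we have $\Delta_P(c)=0$ for $c\le\frac1r$ and $\Delta_P(c)>0$ for $c>\frac1r$. Moreover,
\[
\lim_{c\downarrow1/r}\ \frac{\Delta_P(c)}{(r-1/c)^2}=\beta(P).
\]
\end{theorem}

For curved bodies, the loss is governed by the affine perimeter $\Omega(K)=\int_{\partial K}\kappa^{1/3}\,ds$. Here $\kappa$ is the curvature, which exists almost everywhere on any convex curve.

\begin{theorem}\label{curved}
For every convex body $K\subset\mathbb C$,
\[
\Big(\frac n{k+1}\Big)^2\Delta_K(n,k)\longrightarrow\frac{\Omega(K)^3}{12}
\qquad\text{as }\frac n{k+1}\to\infty .
\]
\end{theorem}

No smoothness is assumed, and $k$ may be fixed or may grow with $n$. For instance, among polynomials of degree $n$ with roots in the closed unit disc, the largest area spanned by the critical points is $\pi-(\frac83\pi^3+o(1))n^{-2}$.

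The proofs rest on a stable version of a classical fact: a root of $p^{(k)}$ on the boundary of a two-dimensional hull $\K(p)$ is a root of $p$ of multiplicity greater than $k$. We prove this stable version in Section 2, and in Section 3 we find how far the roots move when a cluster is slightly too small. A further difficulty in Theorem \ref{main} is that $\K(p)$ may be arbitrarily thin. Area ratios are invariant under real affine maps, but differentiation is not. We handle this in Section 5 by making the shape of the triangle a complex variable and applying the minimum principle in that variable.

\begin{remark}
The closest work besides \cite{Rav} is that of B\o gvad, H\"agg and Shapiro \cite{BHS} and H\"agg and Shapiro \cite{HS}. They use saddle points of the Cauchy integral to find the limiting roots of high derivatives of powers of a polynomial of fixed degree. We use the same integral, but must treat arbitrary sequences of polynomials, and displacements that tend to zero. Dimitrov \cite{Dim} and \'Curgus and Mascioni \cite{CM} confine the critical points that are not roots of $p$ to proper subsets of $\K(p)$. The stability results of Totik \cite{Tot} and Steinerberger \cite{Ste} concern a different situation, in which some roots leave $K$.
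\end{remark}

Throughout, we work with sequences indexed by $\nu\to\infty$. We often suppress the index, in particular on $p$, $n$ and $k$.

\section{The saddle point method}
We need Laplace's method in the following standard form.

\begin{lemma}\label{laplace}
Let $\Gamma$ be a circle centred at $0$, let $\omega\in\Gamma$, and let $L\to\infty$. Let $f_\nu$ be continuous on $\Gamma$ and equal to $e^{L\phi_\nu}$ near $\omega$, where the $\phi_\nu$ are holomorphic and converge uniformly to $\phi$ on a fixed disc about $\omega$. Suppose that $\phi'(\omega)=0$, that $\Re\phi(\omega e^{i\theta})$ has negative second derivative at $\theta=0$, and that
\[
\limsup_\nu\ \frac1L\log\sup_{\Gamma\setminus O}|f_\nu|<\Re\phi(\omega)
\]
for every neighbourhood $O$ of $\omega$. Then $\oint_\Gamma f_\nu(u)\,du\ne0$ for large $\nu$.
\end{lemma}
\begin{proof}
We have $\Re(\omega^2\phi''(\omega))>0$, so the $\phi_\nu$ have critical points $\omega_\nu\to\omega$. Fix a small $\theta_0$. Replace the arc $\omega e^{i\theta}$, $|\theta|\le\theta_0$, by the arc $\omega_\nu e^{i\theta}$ and two segments of length $o(1)$. On the new arc, $\Re(\phi_\nu-\phi_\nu(\omega_\nu))\le-b\theta^2$ for a fixed $b>0$. The rest of the contour contributes exponentially less. By dominated convergence, the integral is
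\[
e^{L\phi_\nu(\omega_\nu)}L^{-1/2}\Big(i\omega\sqrt{2\pi/(\omega^2\phi''(\omega))}+o(1)\Big).\qedhere
\]
\end{proof}

Let $H=\{\Re u>0\}$. In the next statement, condition (i) excludes polynomials whose roots all lie on the boundary line, for which the conclusion can fail.

\begin{proposition}\label{cluster}
Let $q=q_\nu$ be polynomials with no roots in $H$. Let $k\to\infty$, and let $q^{(k)}(z_\nu)=0$ with $z_\nu\to0$. Suppose that
\begin{enumerate}
\item[(i)] $\displaystyle\frac1k\sum_{\zeta\in\sigma(q)}\frac{|\Re\zeta|}{1+|\zeta|^2}\ge\gamma$ for a fixed $\gamma>0$;
\item[(ii)] $q'/(kq)$ converges locally uniformly on $H$ to a holomorphic function $G$ with $\liminf_{x\to+\infty}x\Re G(x)>1$.
\end{enumerate}
Then every fixed disc about $0$ contains at least $(1-o(1))k$ roots of $q$.
\end{proposition}
\begin{proof}
Suppose that, along a subsequence, at most $ak$ roots lie in $|\zeta|<\delta$, where $a<1$. Put $U_\nu=\frac1k\log|q/q(1)|$. On $H$ these functions converge locally uniformly to $U(u)=\Re\int_1^uG$.

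Let $0<x\le1$. Every root satisfies $\Re\frac x{x-\zeta}\le1$. Those with $|\zeta|\ge\delta$ satisfy $|1-\zeta|\le(1+1/\delta)|x-\zeta|$, and hence $\Re\frac1{x-\zeta}\le(1+1/\delta)^2\Re\frac1{1-\zeta}$. Therefore
\[
x\Re G(x)\le a+x(1+1/\delta)^2\Re G(1).
\]
Together with (ii), this gives
\begin{equation}\label{ends}
U(x)-\log x\to+\infty\qquad\text{as }x\downarrow0\text{ and as }x\to+\infty .
\end{equation}

Parametrize the right semicircle of radius $\rho$ by $u=\sqrt{\rho^2-y^2}+iy$, $|y|<\rho$. For each root,
\[
Q(y):=|u-\zeta|^2=\rho^2+|\zeta|^2-2y\Im\zeta+2|\Re\zeta|\sqrt{\rho^2-y^2}
\]
is concave and at most $(1+\rho^2)(1+|\zeta|^2)$. Since $(\log Q)''\le Q''/Q$, condition (i) shows that
\[
U_\nu(u)-\gamma_\rho\sqrt{\rho^2-y^2}\quad\text{is concave in }y,\qquad\gamma_\rho:=\frac\gamma{1+\rho^2}.
\]
The same holds for $U$. Thus $U$ has negative second derivative in $y$, and its first derivative tends to $\mp\infty$ as $y\to\pm\rho$. So $U$ has a unique maximum point $\omega(\rho)$ on the open semicircle. This maximum is nondegenerate, and $\omega(\rho)$ is smooth in $\rho$.

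By \eqref{ends}, the function $U(\omega(\rho))-\log\rho$ attains its minimum at some $\rho>0$. Fix this $\rho$. The gradient of $U-\log|u|$ vanishes at $\omega=\omega(\rho)$, so $\omega$ is a critical point of $\phi(u)=\int_1^uG-\log u$.

Concavity of $U_\nu$ in $y$, and convergence near $\omega$, keep $U_\nu$ below $U(\omega)$ by a fixed amount on the closed right semicircle outside any neighbourhood of $\omega$. For the left semicircle, the identity $|-\bar u-\zeta|^2=|u-\zeta|^2-4|\Re\zeta|\Re u$ and (i) give
\[
U_\nu(-\bar u)\le U_\nu(u)-2\gamma_\rho\Re u\qquad(|u|=\rho,\ u\in H).
\]
So $U_\nu$ stays below $U(\omega)$ by a fixed amount there as well. Lemma \ref{laplace}, with $L=k$, now shows that
\[
\frac{q^{(k)}(z_\nu)}{k!\,q(1)}=\frac1{2\pi i}\oint_{|u|=\rho}\frac{q(u)}{q(1)}\,\frac{du}{(u-z_\nu)^{k+1}}\ne0
\]
for large $\nu$. This is a contradiction.
\end{proof}

\section{Bessel asymptotics at a corner}
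For an integer $\ell\ge1$, let
\[
F_\ell(a)=\sum_{m\ge0}\frac{a^m}{m!\,(m+\ell)!},\qquad\text{so that}\quad F_\ell(-x^2/4)=(2/x)^\ell J_\ell(x).
\]
The zeros of the Bessel function $J_\ell$ are real. Its first positive zero $b_\ell$ satisfies $b_\ell>\ell$, and $b_\ell/\ell\to1$ as $\ell\to\infty$ \cite[Chapter XV]{Wat}. In particular, all zeros of $F_\ell$ lie in $(-\infty,-\ell^2/4]$.

\begin{lemma}\label{bessel}
Let $k\to\infty$, $1\le\ell=o(k)$ and $w\to0$. Let $\psi_\nu$ be holomorphic and converge uniformly to $\psi$ on a disc about $0$, with $\psi_\nu(0)=0$ and $\psi'(0)=s\ne0$. If the coefficient of $x^k$ in $(x+w)^{k-\ell}e^{k\psi_\nu(x)}$ vanishes for every $\nu$, then
\[
w=-(1+o(1))\frac{t}{4s}\qquad\text{for some real numbers }t\ge\frac{\ell^2}{k^2}.
\]
\end{lemma}
\begin{proof}
For $0<L=o(k)$, substitute $x=Ly/(ks)$ and put $a_\nu=k^2sw/L^2$. The coefficient is $(ks/L)^\ell$ times
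\begin{equation}\label{integral}
\frac1{2\pi i}\oint\Big(1+\frac{La_\nu}{ky}\Big)^{k-\ell}\exp\Big(k\psi_\nu\Big(\frac{Ly}{ks}\Big)\Big)\frac{dy}{y^{\ell+1}} .
\end{equation}
Choose $L=\max(\ell,k|sw|^{1/2})$. Consider any subsequence on which $a_\nu\to a$ and $\ell/L\to\lambda$. Then $\max(|a|,\lambda)=1$, so it suffices to prove that $a\in(-\infty,-\lambda^2/4]$. The integrand in \eqref{integral} is
\[
\exp\big(L(y+a/y+o(1))\big)\,y^{-\ell-1},
\]
with a holomorphic error term that tends to zero locally uniformly for $y\ne0$.

If $L$ is bounded, we may assume that $\ell$ is constant and $L\to L_0$. The integral tends to $L_0^\ell F_\ell(L_0^2a)$. Hence $L_0^2a\in(-\infty,-\ell^2/4]$, as required.

Otherwise we may assume that $L\to\infty$. Suppose that $a\notin(-\infty,-\lambda^2/4]$. Then $\lambda^2+4a$ has a square root $\chi$ with $\Re\chi>0$. The point $\omega=(\lambda+\chi)/2\neq0$ is critical for $\phi(y)=y+a/y-\lambda\log y$. Since $\omega+a/\omega=\chi$ and $\omega-a/\omega=\lambda$,
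\[
\Re\phi(\omega e^{i\theta})=(\Re\chi)\cos\theta-\lambda\log|\omega| .
\]
By Lemma \ref{laplace} the integral is nonzero for large $\nu$, a contradiction.
\end{proof}

Now let $P$ be a convex $r$-gon. The vector $-\bar s_j=\sum_{i\ne j}(v_i-v_j)/|v_i-v_j|^2$ points strictly into the angle of $P$ at $v_j$. So $s_j\ne0$, and
\[
v_j^*:=v_j-\frac1{4s_j}
\]
lies in the interior of that angle. The number $\beta_j$ is the sum of the areas of the triangles $v_{j-1}v_jv_j^*$ and $v_jv_{j+1}v_j^*$, and is therefore positive. It is also the initial rate at which $|P|$ decreases when $v_j$ moves with velocity $v_j^*-v_j$.

The following examples give the upper bounds on the loss in Theorems \ref{main} and \ref{poly}.

\begin{proposition}\label{examples}
For every convex $r$-gon $P$,
\[
\limsup_{c\downarrow1/r}\frac{\Delta_P(c)}{(r-1/c)^2}\le\beta(P).
\qquad\text{Also,}\qquad
\limsup_{c\downarrow1/3}\frac{1-A(c)}{(3-1/c)^2}\le\frac1{18}.
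\]
\end{proposition}
\begin{proof}
Fix positive integers $\ell_1,\dots,\ell_r$ with sum $m$. For $c$ slightly larger than $1/r$, put
\[
k=\Big\lfloor\frac m{r-1/c}\Big\rfloor,\qquad p(z)=\prod_{j=1}^r(z-v_j)^{k-\ell_j}.
\]
The degree is $n=rk-m$, so $k\ge cn$. Write $p=(z-v_j)^{k-\ell_j}p_1$ and set $z=v_j+a/(k^2s_j)$. Apply \eqref{integral} with $L=1$ and $e^{k\psi_\nu(x)}=p_1(z+x)/p_1(z)$. As $c\downarrow1/r$, we obtain the Mehler--Heine type limit
\[
\frac{p^{(k)}(z)}{k!\,(ks_j)^{\ell_j}\,p_1(z)}\longrightarrow F_{\ell_j}(a),
\]
locally uniformly in $a$. By Hurwitz's theorem, $p^{(k)}$ has a root at $v_j-(1+o(1))b_{\ell_j}^2/(4k^2s_j)$. These $r$ roots span a polygon of area $|P|-(1+o(1))k^{-2}\sum\beta_jb_{\ell_j}^2$. The first upper limit is therefore at most $\sum\beta_j(b_{\ell_j}/m)^2$. Now let $m\to\infty$ with $\ell_j/m\to\beta(P)/\beta_j$.

These examples have $\K(p)=P$. When the $v_j$ are the cube roots of unity, $\beta_j=\sqrt3/8$ and $\beta(P)/|P|=1/18$. This gives the second bound.
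\end{proof}

\section{Optimization over a polygon}
We first locate the roots of nearly extremal polynomials. This is the only place where we use a result from \cite{Rav}. Proposition 3.2 and Corollary 5.4 of that paper give
\[
\Re z\le b-k\Big(\sum_{\zeta\in\sigma(p)}\frac1{b-\Re\zeta}\Big)^{-1}
\]
for $z\in\sigma(p^{(k)})$ and $b>\max\Re\sigma(p)$. After rotating, we see that every real affine function $f$ that is positive on $\K(p)$ satisfies
\begin{equation}\label{barrier}
\sum_{\zeta\in\sigma(p)}\frac{f(z)}{f(\zeta)}\ge k\qquad\text{for all }z\in\K(p^{(k)}).
\end{equation}

Let $P$ be a convex $r$-gon. Let $X_\nu$ be multisets of $n$ points, and let $k$ be integers with
\[
\eps:=r-n/k>0 .
\]
Given $\alpha_j\ge0$ with $\sum\alpha_j=1$, we say that $X_\nu$ \emph{concentrates on $P$ with weights $\alpha_j$} if
\begin{enumerate}
\item[(a)] $\operatorname{conv}X_\nu\to P$ in the Hausdorff metric, and $\frac1k\sum_{\zeta\in X_\nu}\delta_\zeta\to\sum_j\delta_{v_j}$ weakly;
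\item[(b)] whenever $\alpha_j>0$, some fixed neighbourhood of $v_j$ contains at most $k-(\alpha_j-o(1))k\eps$ points of $X_\nu$.
\end{enumerate}
Condition (a) forces $\eps\to0$, and so $k\ge1/\eps\to\infty$. If we apply real affine maps that converge to an invertible one, the images concentrate on the image of $P$ with the same weights.

\begin{lemma}\label{conc}
Suppose that $|\K(p^{(k)})|/|\K(p)|\to1$ and $k/n\to c_0>0$. Let $S_\nu$ be invertible real affine maps such that $S_\nu\K(p)$ converges to a convex body $K$. Then $K$ is a polygon with $r\le1/c_0$ vertices. If also $k/n>1/r$ for all $\nu$, then a subsequence of $S_\nu\sigma(p)$ concentrates on $K$ with some weights.
\end{lemma}
\begin{proof}
Any limit of $S_\nu\K(p^{(k)})$ is a compact convex subset of $K$ of full area, so these sets converge to $K$. Pass to a subsequence on which the uniform probability measures on $S_\nu\sigma(p)$ converge to $\mu$. Let $v$ be an exposed point of $K$, and let $f$ be affine, zero at $v$ and positive on the rest of $K$. Applying \eqref{barrier} to $(f+\delta)\circ S_\nu$ gives $\int\delta/(f+\delta)\,d\mu\ge c_0$ for each $\delta>0$. Hence $\mu(\{v\})\ge c_0$. A convex body is the closed convex hull of its exposed points, so the first claim follows.

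If $k/n>1/r$, then $c_0=1/r$ and (a) holds. Choose disjoint neighbourhoods of the vertices, containing $k-\ell_j$ points each. Then $\sum\ell_j\ge rk-n=k\eps$. So (b) holds with $\alpha_j$ a subsequential limit of $\ell_j^+/\sum_i\ell_i^+$.
\end{proof}

\begin{proposition}\label{edge}
Suppose that $\sigma(p)$ concentrates on $P$ with weights $\alpha_j$. Let $d_\nu$ be real affine functions, nonnegative on $\sigma(p)$, which converge to a nonconstant function $d$ vanishing on an edge $E$ of $P$. If $z_\nu\in\sigma(p^{(k)})$ converges to a point of $E$, then that point is a vertex $v_j$, and
\[
\liminf\ \eps^{-2}d_\nu(z_\nu)\ge\alpha_j^2\,d(v_j^*).
\]
\end{proposition}
\begin{proof}
Choose rigid motions $R_\nu\to R$ which take $\{d_\nu\ge0\}$ to the closed left half-plane, with $R_\nu z_\nu\to0$. Proposition \ref{cluster} applies in these coordinates. Indeed, (i) holds because some vertex lies off $E$, and (ii) holds with $G(u)=\sum_i(u-Rv_i)^{-1}$. So the limit of $z_\nu$ is a vertex $v_j$. If $\alpha_j=0$, the inequality follows from the Gauss--Lucas theorem.

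Suppose that $\alpha_j>0$. A small fixed disc about $v_j$ contains $k-\ell$ roots, where $1\le\ell=o(k)$ and $\ell\ge(\alpha_j-o(1))k\eps$. Let $p_1$ be the factor of $p$ formed from the other roots. The number $p^{(k)}(z_\nu)$ is a symmetric function of the roots in the disc, affine in each of them. The Grace--Walsh--Szeg\H o theorem \cite[\S3.4]{RS} says that any value such a function takes at points of a closed half-plane is also taken with all variables equal to one point of that half-plane. So there is $\xi$ with $d_\nu(\xi)\ge0$ such that
\[
\tilde p(z)=(z-\xi)^{k-\ell}p_1(z)\qquad\text{satisfies}\qquad\tilde p^{(k)}(z_\nu)=0 .
\]

Along any subsequence on which $\xi$ converges in the Riemann sphere, Proposition \ref{cluster} applies to $\tilde p$. The roots of $p_1$ still give (i), and $x\Re G(x)$ tends to $r$ or $r-1$, both greater than $1$. Since $p_1$ has no roots near $v_j$, we conclude that $\xi\to v_j$.

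Now apply Lemma \ref{bessel} with $w=z_\nu-\xi$ and $e^{k\psi_\nu(x)}=p_1(z_\nu+x)/p_1(z_\nu)$, for which $s=s_j$. It gives
\[
d_\nu(z_\nu)\ge d_\nu(z_\nu)-d_\nu(\xi)=t\,\big(d(v_j^*)+o(1)\big),\qquad t\ge\ell^2/k^2 .
\]
Since $d(v_j^*)>0$, the result follows.
\end{proof}

The next lemma converts such estimates into lost area. For an edge $E$ of $P$, let $d_E(z)$ be the signed area of the triangle with base $E$ and apex $z$, taken positive inside $P$.

\begin{lemma}\label{area}
Let $K_\nu\to P$ be convex bodies, let $Z_\nu\subset K_\nu$ be finite, and let $\eps\to0$ be positive. For each edge $E$, let $\pi_E$ be an affine function that is nonnegative on $E$. Suppose that, along any subsequence,
\begin{equation}\label{hyp}
\liminf\ \eps^{-2}d_\nu(z_\nu)\ge\pi_E(z)
\end{equation}
whenever $d_\nu\to d_E$ are affine and nonnegative on $K_\nu$, and $z_\nu\in Z_\nu$ converges to $z\in E$. Then
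\[
\liminf\ \eps^{-2}\,|K_\nu\setminus\operatorname{conv}Z_\nu|\ \ge\sum_{E=[v,v']}\big(\pi_E(v)+\pi_E(v')\big).
\]
\end{lemma}
\begin{proof}
Fix $E$ and take area preserving affine coordinates in which $E=[0,1]\times\{0\}$ and $d_E=y/2$. Let $y=g_\nu(x)$ be the lower boundary of $K_\nu$. Fix $x_0\in(0,1)$, and let $m_\nu$ be the slope of a supporting line at $x_0$. By convexity, $g_\nu(x_0)\to0$ and $m_\nu\to0$. Put $d_\nu=\frac12\big(y-g_\nu(x_0)-m_\nu(x-x_0)\big)$.

We have $\eps^{-2}d_\nu\ge\pi_E-o(1)$ uniformly on $Z_\nu$. Indeed, points violating this by a fixed amount would accumulate on $E$ and contradict \eqref{hyp}. Both sides are affine, so the inequality holds on $\operatorname{conv}Z_\nu$. Thus $K_\nu\setminus\operatorname{conv}Z_\nu$ contains a vertical segment of length $2\eps^2(\pi_E(x_0,0)-o(1))$ starting at $(x_0,g_\nu(x_0))$.

Apply Fatou's lemma in a thin rectangle around $[\delta,1-\delta]\times\{0\}$. The rectangles for different edges can be taken disjoint. Summing over the edges and letting $\delta\downarrow0$ finishes the proof.
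\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
Since $\Delta_P$ is nondecreasing, Proposition \ref{examples} gives $\Delta_P(c)=0$ for $c\le1/r$. Lemma \ref{conc}, with $S_\nu$ the identity, gives $\Delta_P(c)>0$ for $c>1/r$.

Choose $c\downarrow1/r$, polynomials $p$ and orders $k\ge cn$ that realize the lower limit of $\Delta_P(c)/(r-1/c)^2$. The lost area tends to zero. By Lemma \ref{conc} we may assume that $\sigma(p)$ concentrates on $P$ with weights $\alpha_j$. Proposition \ref{edge} verifies \eqref{hyp} for $K_\nu=\K(p)$ and $Z_\nu=\sigma(p^{(k)})$, with $\pi_E(v_j)=\alpha_j^2d_E(v_j^*)$ at the endpoints of $E$. Hence
\[
\liminf\ \eps^{-2}\,|P\setminus\K(p^{(k)})|\ge\sum_j\alpha_j^2\beta_j\ge\beta(P),
\]
by the Cauchy--Schwarz inequality. Since $\eps\ge r-1/c$, this matches Proposition \ref{examples}.
\end{proof}

\section{Superharmonicity and thin triangles}
Let $\mathbb H$ be the open upper half-plane. We need a form of Hopf's lemma that loses nothing in the constant.

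\begin{lemma}\label{hopf}
Let $a\in\mathbb R$ and $C>0$. Let $V_\nu\ge0$ be continuous superharmonic functions on $\mathbb H$ such that
\[
V_\nu(\tau)\ge\frac{C\Im\tau}{|\tau-a|^2}-o(1)
\]
uniformly on compact subsets. If $\tau_\nu\in\mathbb H$ converges to $\tau_\infty\in\mathbb H\cup\mathbb R$, then
\[
\liminf\frac{V_\nu(\tau_\nu)}{\Im\tau_\nu}\ge\frac C{|\tau_\infty-a|^2}\in(0,\infty].
\]
\end{lemma}
\begin{proof}
We may assume that $\tau_\infty$ is real. Fix $\delta>0$ and $0<\rho<1$, and put $w=(\tau-a-i\delta)/(\tau-a+i\delta)$. On the circle $|w|=\rho$, Harnack's inequality gives $\Im\tau/|\tau-a|^2\ge\delta^{-1}(1-\rho)/(1+\rho)$. By the minimum principle on the annulus $\rho<|w|<1$,
\[
V_\nu\ge\Big(\frac C\delta\,\frac{1-\rho}{1+\rho}-o(1)\Big)\frac{\log|w|}{\log\rho}.
\]
This annulus contains $\tau_\nu$ for large $\nu$, and
\[
-\log|w|\ge\frac{1-|w|^2}2=\frac{2\delta\Im\tau}{|\tau-a+i\delta|^2}.
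\]
Letting $\nu\to\infty$ and then $\rho\uparrow1$ gives the lower bound $C/|\tau_\infty-a+i\delta|^2$. Finally let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Monotonicity and Proposition \ref{examples} give $A(c)=1$ for $c\le\frac13$.

Consider any sequence with $k/n>\frac13$ and $|\K(p^{(k)})|/|\K(p)|\to1$. By John's theorem and Blaschke's selection theorem, there are invertible real affine maps $S_\nu$ such that, along a subsequence, $K_\nu=S_\nu\K(p)$ converges to a convex body $T$ of area $1$. Pass to further subsequences and apply Lemma \ref{conc}. We find that $T$ is a triangle $t_1t_2t_3$, that $k/n\to\frac13$, and that $S_\nu\sigma(p)$ concentrates on $T$ with some weights $\alpha_j$. In particular, $A(c)<1$ for $c>\frac13$.

Put $Z_\nu=S_\nu\sigma(p^{(k)})$. We will show that, along a further subsequence,
\begin{equation}\label{goal}
\liminf\ \eps^{-2}\,|K_\nu\setminus\operatorname{conv}Z_\nu|\ge\frac1{18}.
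\end{equation}
If $k\ge cn$, then $\eps\ge3-1/c$, and $3-1/c\sim9(c-\frac13)$ as $c\downarrow\frac13$. So \eqref{goal} and Proposition \ref{examples} give the theorem.

Translate and dilate the roots of $p$, adjusting $S_\nu$ accordingly, so that $S_\nu^{-1}T$ contains $0$ and has diameter $1$. We may assume that $S_\nu^{-1}t_j\to v_j$. The points $v_j$ are not all equal, but they may be collinear, and two of them may coincide. We claim that \eqref{hyp} holds on $E=[t_1,t_2]$ with
\begin{equation}\label{pi}
\pi_E(t_1)=\frac{\alpha_1^2\,|v_2-v_1|^2}{4\,|v_2+v_3-2v_1|^2},\qquad
\pi_E(t_2)=\frac{\alpha_2^2\,|v_2-v_1|^2}{4\,|v_1+v_3-2v_2|^2},
\end{equation}
and similarly on the other edges. Here a fraction with zero numerator is read as $0$. A fraction with positive numerator and zero denominator may be replaced by any positive number.

If $v_1=v_2$, the claim follows from the Gauss--Lucas theorem. So assume that $v_1\ne v_2$, and let $d_\nu\to d_E$ and $z_\nu\to z\in E$ be as in Lemma \ref{area}. Let $x$ be the barycentric coordinate of $T$ belonging to $t_2$, and put $y=d_\nu$. Since $d_E$ is the barycentric coordinate belonging to $t_3$, the pair $(x,y)$ is an affine coordinate system for large $\nu$. Write $(x_i,y_i)$ for the points of $S_\nu\sigma(p)$, so that $y_i\ge0$. Define
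\[
p_{\nu,\tau}(u)=\prod_{i=1}^n(u-x_i-\tau y_i),\qquad\tau\in\mathbb H .
\]
The roots of these polynomials and of their derivatives lie in $\overline{\mathbb H}$.

In the coordinates $(x,y)$, the map $S_\nu^{-1}$ converges to $v_1+(v_2-v_1)x+(v_3-v_1)y$. So, up to a similarity of the plane, possibly orientation reversing, $p$ has the same roots as $p_{\nu,\tau_\nu}$ for some $\tau_\nu\in\mathbb H$. We may assume that $\tau_\nu\to\tau_\infty$, where $\tau_\infty$ is $(v_3-v_1)/(v_2-v_1)$ or its conjugate. The point $z_\nu$ corresponds to a root $u_\nu$ of $p_{\nu,\tau_\nu}^{(k)}$, with
\[
u_\nu\to x_0:=x(z)\in[0,1],\qquad\Im u_\nu=d_\nu(z_\nu)\Im\tau_\nu .
\]
To single out this root, put
\[
h_\nu(u)=1-\Re\frac i{u-\Re u_\nu+i},\qquad
V_\nu(\tau)=\min_{u\in\sigma(p_{\nu,\tau}^{(k)})}\Big(\frac{\Im u}{\eps^2}+\frac{h_\nu(u)}\eps\Big).
\]
The function $h_\nu$ is harmonic near $\overline{\mathbb H}$. It is positive on $\overline{\mathbb H}$ except at $\Re u_\nu$, and $h_\nu(u_\nu)\le\Im u_\nu$. Hence $V_\nu\ge0$ and
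\begin{equation}\label{upper}
\frac{V_\nu(\tau_\nu)}{\Im\tau_\nu}\le(1+\eps)\,\eps^{-2}d_\nu(z_\nu).
\end{equation}
The roots of $p_{\nu,\tau}^{(k)}$ depend continuously on $\tau$, and they are locally holomorphic in $\tau$ outside a finite set. There $V_\nu$ is locally a minimum of harmonic functions. Being continuous, it is superharmonic on all of $\mathbb H$.

Let $\tau'_\nu\to\tau\in\mathbb H$. The roots of $p_{\nu,\tau'_\nu}$ concentrate, with weights $\alpha_j$, on the nondegenerate triangle with vertices $0,1,\tau$. If $V_\nu(\tau_\nu')$ is bounded along a subsequence, then the minimizing roots tend to $x_0$, and Proposition \ref{edge} applies to them with the affine function $\Im$. For this triangle, $s_1=-1-1/\tau$ and $s_2=1+1/(1-\tau)$. We obtain
\[
\liminf V_\nu(\tau'_\nu)\ge
\begin{cases}
\alpha_1^2\,\Im\tau\,/\,(4|\tau+1|^2),&x_0=0,\\
\alpha_2^2\,\Im\tau\,/\,(4|\tau-2|^2),&x_0=1,\\
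+\infty,&0<x_0<1.
\end{cases}
\]
As $\tau_\nu'$ was arbitrary, these bounds are locally uniform. Apply Lemma \ref{hopf}, taking $C$ arbitrarily large in the third case; at an endpoint of weight zero there is nothing to prove. Together with \eqref{upper}, this proves the claim \eqref{pi}.

Let $a_j$ be the length of the side of $v_1v_2v_3$ opposite $v_j$. Put
\[
\theta_1=\frac{|v_2+v_3-2v_1|^2}{|v_2-v_1|^2+|v_3-v_1|^2}=2-\frac{a_1^2}{a_2^2+a_3^2},
\]
and define $\theta_2,\theta_3$ cyclically. Nesbitt's inequality says that the three fractions of the form $a_1^2/(a_2^2+a_3^2)$ sum to at least $\frac32$. So $\sum\theta_j\le\frac92$. By Lemma \ref{area} and the Cauchy--Schwarz inequality, the left side of \eqref{goal} is at least
\[
\frac14\sum_{j:\,\alpha_j>0}\frac{\alpha_j^2}{\theta_j}\ \ge\ \frac1{4\sum_j\theta_j}\ \ge\ \frac1{18}.\qedhere
\]
\end{proof}

\section{A Gauss--Lucas theorem for curved domains}
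Fix a convex body $K$. In this section $\sigma(p)\subset K$ and $N=n/(k+1)\to\infty$. Let $\mu$ be the uniform probability measure on $\sigma(p)$, and let $C_\mu(u)=\int(u-\zeta)^{-1}d\mu(\zeta)$.

At almost every point $x$, the curve $\partial K$ has a unique outer unit normal $\eta(x)$ and a second order Taylor expansion, with curvature $\kappa(x)$. Call such a point \emph{curved} if $\kappa(x)>0$. We will magnify by the factor $N$ around curved points. The following lemma, proved in the appendix, supplies compactness at most of them.

\begin{lemma}\label{weak}
There is a constant $C_K$ such that, for all probability measures $\mu$ on $K$, all $N\ge1$ and all $\Lambda>0$, the set $\{x\in\partial K:|C_\mu(x+\eta(x)/N)|>\Lambda\}$ has length at most $C_K\Lambda^{-1/3}$.
\end{lemma}

\begin{lemma}\label{local}
Let $x$ be a curved point with normal $\eta$, and suppose that $|C_\mu(x+\eta/N)|\le\Lambda$ for all $\nu$. Put $q(u)=p(x+\eta u/N)$. If roots of $q^{(k)}$ converge to a point $iy$, $y\in\mathbb R$, then every fixed disc about $iy$ contains at least $(1-o(1))(k+1)$ roots of $q$.
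\end{lemma}
\begin{proof}
The polynomial $q$ has no roots in $H$, so
\begin{equation}\label{tight}
\sum_{\zeta\in\sigma(q)}\frac1{|1-\zeta|^2}\le\Big|\frac{q'(1)}{q(1)}\Big|\le\Lambda(k+1).
\end{equation}
Since $\kappa(x)>0$, the body $K$ lies in a disc of some radius $R$ tangent to it at $x$. Thus the roots of $q$ and of its derivatives lie in the disc $|\zeta+RN|\le RN$. As in Tur\'an's inequality \cite{Tur}, minimizing $\Re(u-\zeta)^{-1}$ over this disc gives
\begin{equation}\label{turan}
\Re\frac{q^{(j+1)}(u)}{q^{(j)}(u)}\ge\frac{(n-j)\Re u}{|u|^2+2RN\Re u}=(1+o(1))\frac{k+1}{2R}
\end{equation}
for fixed $u\in H$ and $0\le j\le k$. Passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$.

Suppose that $k$ is constant. The inequality $\log|1+w|\le\Re w+\frac12|w|^2$ and \eqref{tight} give
\[
\log|q(u)/q(1)|\le\Lambda(k+1)\big(|u-1|+\tfrac12|u-1|^2\big).
\]
So a subsequence of $q/q(1)$ converges to an entire function $f$ with $f(1)=1$ and $f^{(k)}(iy)=0$. By \eqref{turan}, $|f^{(j)}|\le2R|f^{(j+1)}|$ on $\overline H$ for $j<k$. Hence $f$ vanishes to order at least $k+1$ at $iy$, and Hurwitz's theorem finishes this case.

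Suppose that $k\to\infty$. The functions $q'/(kq)$ have positive real part on $H$ and are bounded at $1$. A subsequence therefore converges to a holomorphic $G$, and $\Re G\ge1/(2R)$ by \eqref{turan}. Since $|\zeta|^2\le2RN|\Re\zeta|$, we also get from \eqref{tight} that
\[
\sum_\zeta\frac{|\Re\zeta|}{1+|\zeta|^2}\ge\frac1{2RN}\sum_\zeta\Big(1-\frac2{|1-\zeta|^2}\Big)\ge(1-o(1))\frac{k+1}{2R}.
\]
Translation by $iy$ changes the left side by at most a bounded factor. So Proposition \ref{cluster} applies to $q(iy+u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curved}]
We begin with the lower bound. Put $D=\K(p^{(k)})$ and fix $\lambda,W,\Lambda>0$. Let $B_x$ be the open disc of radius $W/N$ about $x$, and define
\[
e_\nu(x)=N^3\,|B_x\cap(K\setminus D)|+\frac{\lambda^3}6\,N\mu(B_x),\qquad
e(x)=\frac{W\lambda^2}2\,\kappa(x)^{1/3}-\frac{\lambda^3}6 .
\]
Note that $N\mu(B_x)$ is the number of roots in $B_x$ divided by $k+1$. We claim that $\liminf e_\nu(x)\ge e(x)$ at each curved point $x$, along any subsequence on which $|C_\mu(x+\eta/N)|\le\Lambda$.

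We may assume that $e_\nu(x)$ has a finite limit. With $q$ as in Lemma \ref{local}, we may also assume that $\sigma(q^{(k)})$ converges to a closed set $Z$ in the Hausdorff metric of the Riemann sphere. By that lemma, $Z$ meets the segment $(-iW,iW)$ in a finite number $m\le\liminf N\mu(B_x)$ of points. These points cut the segment into open intervals of lengths $t_0,\dots,t_m$.

Let $[ia,ib]$ lie inside one of these intervals. In the magnified picture, join the points of the boundary arc near $x$ at heights $a$ and $b$ by a chord. The cap that it cuts off converges to $[ia,ib]$, so it contains no root of $q^{(k)}$ for large $\nu$. All these roots then lie on the other side of the chord, and the corresponding cap of $K$ is disjoint from $D$. That cap lies in $B_x$, and by the Taylor expansion at $x$ its area is $N^{-3}(\kappa(x)(b-a)^3/12+o(1))$. Caps from different intervals are disjoint. Therefore
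\[
\lim e_\nu(x)\ge\sum_{j=0}^m\Big(\frac{\kappa(x)t_j^3}{12}+\frac{\lambda^3}6\Big)-\frac{\lambda^3}6
\ge\sum_{j=0}^m\frac{\lambda^2\kappa(x)^{1/3}t_j}4-\frac{\lambda^3}6=e(x),
\]
by the arithmetic-geometric mean inequality. This proves the claim.

Let $\Sigma$ be a compact set of curved points, and let $Y_\nu$ be the exceptional set in Lemma \ref{weak}. The claim gives $\liminf(e_\nu+e^+\mathbf 1_{Y_\nu})\ge e$ on $\Sigma$. Since $e$ is integrable, $\int_{Y_\nu}e^+ds\to0$ as $\Lambda\to\infty$, uniformly in $\nu$. Fatou's lemma now gives
\[
\liminf\int_\Sigma e_\nu\,ds\ge\int_\Sigma e\,ds .
\]
Near each point of $\Sigma$, the boundary is a graph with arbitrarily small Lipschitz constant. By compactness, every disc of radius $W/N$ meets $\Sigma$ in length at most $(2W+o(1))/N$. So Fubini's theorem gives
\[
\int_\Sigma e_\nu\,ds\le(2W+o(1))\Big(N^2|K\setminus D|+\frac{\lambda^3}6\Big).
\]
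Combine these bounds, divide by $2W$, let $W\to\infty$, and let $\Sigma$ exhaust the curved points in measure. We get
\[
\liminf N^2|K\setminus D|\ge\frac{\lambda^2}4\,\Omega(K)-\frac{\lambda^3}6 .
\]
Letting $\lambda\to\Omega(K)$ gives the lower bound $\Omega(K)^3/12$.

For the upper bound, choose a polygon inscribed in $K$ with at most $\lfloor N\rfloor$ vertices. Put a root of multiplicity $k+1$ at each vertex, and put the remaining roots anywhere in $K$. Then $\K(p^{(k)})$ contains the polygon. The best such polygon misses area $(\Omega(K)^3/12+o(1))N^{-2}$. This is the formula of Fejes T\'oth \cite{FT}, extended to all convex bodies by Ludwig \cite{Lud}; the appendix includes a short proof of the inequality we need.
\end{proof}

\section{Conclusion}
\subsection{Real parts and complex roots}
The inequality \eqref{barrier}, which underlies Theorem \ref{rav}, sees only the projections of the roots onto lines. As Lemma \ref{conc} shows, this is enough to locate the thresholds. It does not detect the motion of the edges. For $p=(z^3-1)^m$, the midpoint of each edge of $\K(p)$ satisfies \eqref{barrier} for every admissible $f$ as long as $k\le2n/3$. The rates in Theorems \ref{main} and \ref{poly} come from strips lost along whole edges, and this is why we needed Proposition \ref{cluster}.

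\subsection{Tightness of bounds}
The constants in Theorems \ref{main}, \ref{poly} and \ref{curved} are all attained asymptotically by polynomials with roots at the vertices of a polygon. The lower bounds use compactness, so we obtain no explicit error terms. We also do not determine $A(c)$ at any fixed $c>\frac13$.

\section*{Appendix: Two estimates on convex curves}
\begin{proof}[Proof of Lemma \ref{weak}]
This is the usual argument for Kolmogorov's theorem on conjugate functions. Assume that $0$ is an interior point of $K$. For $u\notin K$, the numbers $u/(u-\zeta)$, $\zeta\in K$, lie in an open half-plane which contains $1$ and has $0$ on its boundary. So $h(u)=uC_\mu(u)$ omits $(-\infty,0]$, and $h(\infty)=1$. Its principal cube root satisfies $|h|^{1/3}\le2\Re h^{1/3}$. Let $K'$ be the closed $1/N$-neighbourhood of $K$, and let $\omega$ be harmonic measure on the $C^{1,1}$ curve $\partial K'$, seen from infinity. Then $\int|h|^{1/3}d\omega\le2$.

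Choose $R$, depending only on $K$, with $K'\subset\{|u|\le R\}$. The Green function $g$ of the exterior of $K'$, with pole at infinity, is at least $\log(|u|/R)$. If $y\in\partial K'$ has outer normal $\eta$, then $g(y+4R\eta)\ge1$. Harnack's inequality in the half-plane beyond the tangent at $y$ gives $g(y+t\eta)\ge t/(4R)$ for $0<t\le4R$. Hence $d\omega\ge ds/(8\pi R)$. Finally, $|u|$ is bounded below on $\partial K'$, and the nearest point projection onto $K$ does not increase length. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound for inscribed polygons]
Let $\theta$ be the turning measure of $\partial K$, whose absolutely continuous part is $\kappa\,ds$. Fix $\delta>0$, and let $M$ be the total mass of $dm=\kappa^{1/3}ds+\delta(ds+d\theta)$. Choose at most $\lfloor N\rfloor$ vertices so that each open arc $I$ between consecutive ones has $m(I)\le M/\lfloor N\rfloor$. Let $l(I)$ be the length of $I$, and let $a(I)$ be the area of its cap. Then $a(I)\le l(I)^2\theta(I)$. Writing $I_x$ for the arc that contains $x$, we have
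\[
\lfloor N\rfloor^2\sum_Ia(I)\le M^2\int_{\partial K}\frac{a(I_x)}{m(I_x)^2\,l(I_x)}\,ds(x).
\]
The integrand is at most $\delta^{-2}$. By the Taylor expansion and Lebesgue's differentiation theorem, it converges almost everywhere to
\[
\frac\kappa{12(\kappa^{1/3}+\delta+\delta\kappa)^2}\le\frac{\kappa^{1/3}}{12}.
\]
Thus $\limsup N^2\sum_Ia(I)\le M^2\Omega(K)/12$. It remains to note that $M\to\Omega(K)$ as $\delta\downarrow0$.
\end{proof}

\end{document}
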